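# SHARP LIMITS OF POLYNOMIAL-SIZE VARIATIONAL BAYES FOR CHANCE-CONSTRAINED DESIGN WITH SMOOTH LOG-CONCAVE POSTERIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variational Bayes (VB) replaces the posterior in a chance-constrained design problem by its Kullback–Leibler projection onto a family of candidate measures. We determine when some choice of family makes the resulting bias vanish. Consider log-concave posteriors from $n$ observations in dimension $d\le n$. Assume that the normalized log-density has a bounded, non-degenerate mode and derivatives of orders $2,\dots,k$ bounded in operator norm, where $k\ge3$. Consider families of polynomial metric entropy that contain the Gaussians with covariance $I/n$ and bounded mean. Some such family asymptotically reproduces the probabilities of smooth non-degenerate constraints, uniformly over these posteriors, if and only if $d=o(n^{(2k-4)/(2k-3)})$. For $k=3$ the threshold is $n^{2/3}$, and the Gaussian family attains it. The lower bound extends to deterministic algorithms that make polynomially many threshold queries to linear functionals of the log-posterior. When $d$ exceeds the threshold by a polylogarithmic factor, each such family fails on some inverse problem with Gaussian noise. There the VB design violates the true constraint with probability tending to one, while the exact Bayesian design asymptotically satisfies it with the nominal probability.

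## 1 INTRODUCTION

A decision-maker with data $\mathbf X_n=(X_1,\dots,X_n)$ and a posterior $\pi=\pi(\cdot|\mathbf X_n)$ for a parameter $\xi\in\mathbb R^d$ selects a design by solving

$$\begin{aligned}\underset{x\in\mathscr X}{\text{minimize}}\quad&\mathbb E_\pi f(x,\xi)\\ \text{s.t.}\quad&\pi\big(g_i(x,\xi)\le0,\ i=1,\dots,J\big)\ge\beta .\end{aligned}\tag{TP}$$

Here $\beta\in(0,1)$, and $\mathscr X$ may be a subset of a Banach space. Jaiswal and Honnappa (2020) proposed replacing $\pi$ by a variational Bayesian (VB) approximation. They view this as exchanging the variance of Monte Carlo for a bias, which is to be kept small through the choice of the variational family. They study consistency of the resulting designs, and Jaiswal et al. (2023) obtain rates of convergence.

The limit problem in a consistency theorem does not involve $\beta$. Such a theorem therefore leaves open whether a design certified at level $\beta$ by VB has that level, and how much a better family can help. We answer both questions in a minimax sense, for log-concave posteriors $\pi\propto e^{-nv}$ with a bounded, non-degenerate mode and $k$ bounded derivatives (Definition 1). The answer is governed by

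$$\Delta_k=\sqrt d\,(d/n)^{k-2}.$$

1. An explicit log-concave family with polynomially many parameters gives the probability of any fixed number of smooth non-degenerate constraints up to $O(\Delta_k+(d/n)^{1/3})$, provided $n/d$ is large. For $k=3$ the Gaussians suffice (Theorem 1).
2. For any family of polynomial size containing the Gaussians $N(\zeta,I/n)$, $|\zeta|\le2$, there is an inverse problem in which VB is displaced by $\Delta_k$ posterior standard deviations, up to logarithmic factors. The exact posterior marginal is asymptotically correct in the frequentist sense (Theorem 2).
3. When $n$ is polynomial in $d$, the worst-case bias of any such family is at least of order $\min(1,\Delta_k)$, with no logarithmic loss. The same bound holds for deterministic algorithms that adaptively read polynomially many bits of values, derivatives or evidence lower bounds of the log-posterior (Theorem 3).

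Thus $\Delta_k\to0$ is the exact condition for vanishing bias (Corollary 1). In particular, with three derivatives, adding mixtures or normalizing flows of polynomial size to the Gaussian family does not move the threshold $d\asymp n^{2/3}$.

The variational Bernstein–von Mises theorem of Wang and Blei (2019) concerns fixed $d$. The closest result in growing dimension is due to Katsevich and Rigollet (2024). With four derivatives and $d^2\lesssim n$, they bound the total variation error of Gaussian VB by $O(d/\sqrt n)$ and its standardized mean error by $O(d^3/n^{3/2})$. Katsevich and Katsevich (2026) construct explicit higher-order Laplace approximations. With an even number $k$ of derivatives, these are accurate in total variation for $d\ll n^{(k-2)/k}$. Both papers control all events and do not need log-concavity. Restricting to the events in (TP) lets us reach larger dimensions. For $k=4$, our range is $d\ll n^{4/5}$ in place of $d\ll n^{1/2}$, and the standardized mean error is $O(d^{5/2}/n^2)$.

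Failures of particular families are known, for example of mean-field VB in topic models (Ghorbani et al. 2019). There are also lower bounds for deterministic integration from pointwise queries (Bárány and Füredi 1987; Hinrichs et al. 2014), and for computing the Gaussian projection (Park et al. 2026). We know of no earlier lower bound on the bias of a single marginal that covers arbitrary variational families of polynomial size. Ours does not follow from a lack of expressive power, since in our examples the family contains a measure with essentially the correct marginal. The variational objective selects a different one.

The lower bounds are worst-case statements. The hard model depends on $n$, $d$ and the family, and an individual model may behave better. They do not cover families defined by running a Markov chain on the posterior itself. The upper bound concerns global minimizers, and we make no claim about the time needed to find them.

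## 2 TWO EXAMPLE PROBLEMS

### 2.1 Design Under a Logistic Response Model

Suppose that a design $x\in\mathbb R^d$ fails with log-odds $\langle x,\xi\rangle$, and that we require $\langle x,\xi\rangle\le r$ with posterior probability $\beta$. The data are binary outcomes at independent standard Gaussian covariates $a_1,\dots,a_n$. The prior is $N(0,I)$, and the true parameter satisfies $|\xi_0|\le1$.

For $j=2,3$, Chevet's inequality and Gaussian concentration (Vershynin 2018) give, with high probability,

$$\sup_\xi\|\nabla^jv(\xi)\|\le\frac1n+\sup_{|\theta|=1}\frac1n\sum_i|\langle a_i,\theta\rangle|^j\le C\Big(1+\frac{d^{j/2}}n\Big).$$

When $n\ge d^{3/2}$ these bounds are of constant order. Also $\nabla^2v(\xi_0)\succeq cI$ with high probability and $|\nabla v(\xi_0)|=O_P(\sqrt{d/n})$, so the mode is non-degenerate and close to $\xi_0$. This is an instance of our setting with $k=3$.

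### 2.2 Capacity Planning from an Inverse Problem

Let $X_i=\mathscr G(\xi_0)+\eta_i$, where the $\eta_i\sim N(0,I_d)$ are independent and $\mathscr G:\mathbb R^d\to\mathbb R^d$ is a known diffeomorphism. Take the flat prior. The first coordinate $\xi_1$ is a demand that a capacity $x$ must cover:

$$\underset{x\in\mathbb R}{\text{minimize}}\ \ x\qquad\text{s.t.}\quad\pi(\xi_1\le x)\ge\beta.\tag{TP-C}$$

Our lower bounds use only this problem. The maps we construct leave the first coordinate unchanged, so the demand is observed directly with Gaussian noise.

## 3 VARIATIONAL BAYES AND THE ORIGIN OF ITS BIAS

For a family $\mathscr Q$ of probability measures on $\mathbb R^d$, the VB posterior is

$$q^*\in\operatorname*{argmin}_{q\in\mathscr Q}\mathrm{KL}(q\|\pi).\tag1$$

A member of $\mathscr Q$ within $\delta$ of the infimum is called a *$\delta$-minimizer*. The approximate design problem is

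$$\underset{x\in\mathscr X}{\text{minimize}}\ \ \mathbb E_{q^*}f(x,\xi)\qquad\text{s.t.}\quad q^*\big(g_i(x,\xi)\le0,\ i=1,\dots,J\big)\ge\beta.\tag{VTP}$$

Two properties of (1) drive our results.

1. *Optimality gives integration by parts.* For a suitable family, $q^*$ satisfies the low-degree integration by parts identities of $\pi$ up to the square of the approximation error. These identities determine the expectations of smooth functions.
2. *The objective is affine in the log-posterior,* apart from a term that does not depend on $q$. The potentials with a given VB posterior therefore form a convex set. If the family is small, one such set contains many unrelated potentials, and hence their average. Averaging removes their oscillating parts and can move a posterior marginal, although the VB posterior does not change.

Orthogonality of the residual to the family is also central in Katsevich and Rigollet (2024) and Plummer (2026). Recovering moments from integration by parts is the Schwinger–Dyson method of random matrix theory (Guionnet and Maurel-Segala 2006). Our averaging lemma is a Gaussian relative of the level-one inequality (Talagrand 1996). Our forward maps are cut-off versions of additive coupling layers (Dinh et al. 2014). High-degree tensors are used to hide structure from sampling algorithms by Zhou and Suzuki (2026).

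## 4 SHARP BOUNDS ON THE BIAS OF (VTP)

### 4.1 Definitions and Assumptions

Fix integers $k\ge3$ and $J\ge1$, and a number $M\ge2$. Unless stated otherwise, positive constants $c,C$ depend only on these and may change from line to line. We assume $d\le n$ and put

$$\varepsilon=\sqrt{d/n},\qquad\text{so that}\qquad\Delta_k=\sqrt n\,\varepsilon^{2k-3}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear map, and $\Phi$ for the standard normal distribution function. A *form of degree $j$* is a polynomial $A[y^j]=A[y,\dots,y]$ with $A$ symmetric, and its norm is $\|A\|$.

**Definition 1** (Smooth posteriors) The class $\mathscr V_k$ consists of the convex functions $v\in C^k(\mathbb R^d)$ with a minimizer $\hat\xi$ such that

$$|\hat\xi|\le M,\qquad H:=\nabla^2v(\hat\xi)\succeq I/M,\qquad\sup_\xi\|\nabla^jv(\xi)\|\le M\quad(2\le j\le k).$$

The corresponding posterior is $\pi_v\propto e^{-nv}$.

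**Definition 2** (Bias) A function $g\in C^{k-1}(\mathbb R^d)$ is *regular* if $\sup\|\nabla^jg\|\le M$ for $1\le j\le k-1$. Put

$$\operatorname{bias}(q,v)=\sup_E|q(E)-\pi_v(E)|.$$

The supremum is over events $E=\{g_1\le0,\dots,g_J\le0\}$ in which each $g_i$ is regular and $|\nabla g_i(\hat\xi)|\ge1/M$. All half-spaces are included.

**Definition 3** (Size) A family has *size at most* $S\ge1$ if, for every $\delta\in(0,1/2]$, it can be partitioned into at most $\delta^{-S}$ classes of total variation diameter at most $\delta$. It is *admissible* if it contains $N(\zeta,I/n)$ for all $|\zeta|\le2$.

A family whose members are specified by $S$ bits has size at most $S$. A family with $N$ parameters in $[-1,1]$ that is $\Lambda$-Lipschitz from the maximum norm to total variation has size $O(N\log(2+\Lambda))$. Making a family admissible adds $O(d\log 2n)$ to its size.

**Definition 4** (Convex rule) An *$S$-bit convex rule* is a map from $\mathscr V_k$ to probability measures that is constant on each cell of a partition of $\mathscr V_k$ into at most $2^S$ cells. Each cell must be the intersection of $\mathscr V_k$ with a convex set of functions.

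One example is (1) over any family of $2^S$ measures, with ties broken in a fixed order. Another is any deterministic algorithm that learns about $v$ only through $S$ adaptive questions "is $\ell(v)\ge r$?", with $\ell$ linear. Such questions give finite-precision access to values and derivatives of $v$, and to $\mathbb E_qv$ for any $q$.

We next construct the family that attains the threshold. The Hessian of $|y|^{2k-2}$ is at least $|y|^{2k-4}I$. Also, for any $\kappa,L>0$ and all sufficiently large $K$,

$$\kappa-L\sum_{j=1}^{k-2}r^j+Kr^{2k-4}\ge\kappa/2\qquad(r\ge0).\tag2$$

Put $L_0=1+M(2M)^{k/2}$. By (2), we can fix $K\ge L_0$ such that every polynomial

$$\tfrac12|y|^2+\sum_{j=3}^{k-1}A_j[y^j]+K|y|^{2k-2},\qquad\|A_j\|\le L_0,\tag3$$

has Hessian at least $I/2$ everywhere.

**Definition 5** (The family $\mathscr Q_k$) Let $\mathscr P$ be the compact convex set of polynomials

$$p(y)=\tfrac12|y|^2+\sum_{j=3}^{2k-2}A_j[y^j],\qquad\|A_j\|\le K,\qquad\nabla^2p\succeq I/2.$$

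The family $\mathscr Q_k$ consists of the laws of $\zeta+BY$, where $Y\sim\mu_p\propto e^{-np}$, $p\in\mathscr P$, and

$$|\zeta|\le2M,\qquad\|B\|,\|B^{-1}\|\le\sqrt{2M}.\tag4$$

The *Gaussian family* is the subfamily with $p=|y|^2/2$.

We use the following standard facts. If $\mu\propto e^{-U}$ on a convex set and $\nabla^2U\succeq\kappa I$, then the Poincaré, Talagrand and logarithmic Sobolev inequalities hold (Bakry et al. 2014):

$$\operatorname{Var}_\mu F\le\frac1\kappa\mathbb E_\mu|\nabla F|^2,\qquad\frac\kappa2W_2^2(\nu,\mu)\le\mathrm{KL}(\nu\|\mu)\le\frac1{2\kappa}\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2.\tag5$$

A log-concave vector $Y$ satisfies $\mathbb E|Y|^j\le C_j(\mathbb E|Y|)^j$, with $C_j$ independent of the dimension (Borell 1974). A centered $L$-Lipschitz function of a standard Gaussian vector is at least $r>0$ with probability at most $e^{-r^2/2L^2}$.

### 4.2 Theoretical Results: The Upper Bound

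In this subsection $v\in\mathscr V_k$, $v(\hat\xi)=0$, $\pi=\pi_v$ and $h=\xi-\hat\xi$. We assume that $\varepsilon$ is smaller than a suitable constant. We begin with concentration.

**Lemma 4.1.**

1. *If $q$ is log-concave and $\mathrm{KL}(q\|\pi)\le Cd$, then $\mathbb E_q|h|^j\le C_j\varepsilon^j$ for all $j\ge1$. In particular, this holds for $q=\pi$.*
2. *If $|\nabla F|\le|h|$, then $n\operatorname{Var}_\pi F\le C\varepsilon^2$.*

*Proof.* On the ball $|h|\le r_0:=1/(2M^2)$ we have $\nabla^2v\succeq I/(2M)$. By convexity,

$$v\ge c\min(|h|^2,|h|)\ge c(\varepsilon|h|-\varepsilon^2).$$

Convexity also gives $v(\hat\xi+h/2)\le v(\hat\xi+h)/2$, so $\mathbb E_\pi e^{nv/2}\le2^d$. By the Donsker–Varadhan inequality, $\frac n2\mathbb E_qv\le\mathrm{KL}(q\|\pi)+d\log2$. Hence $\mathbb E_q|h|\le C\varepsilon$, and Borell's inequality proves part 1.

For part 2, Markov's inequality gives $\pi(|h|>r_0)\le2^de^{-cn}\le e^{-cn/2}$. Let $\pi'$ be $\pi$ conditioned on the ball. By (5), $\operatorname{Var}_{\pi'}F\le C\varepsilon^2/n$. Since $|F-\mathbb E_{\pi'}F|\le C(1+|h|^2)$, the complement of the ball contributes at most $Ce^{-cn/4}\le C\varepsilon^2/n$ to $\mathbb E_\pi(F-\mathbb E_{\pi'}F)^2$. □

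By (2), there is a penalty $\omega=C|h|^{2k-2}$ with $\nabla^2(v+\omega)\succeq I/(2M)$ everywhere. Put $\tilde\pi\propto e^{-n(v+\omega)}$. For any $\mu$,

$$\mathrm{KL}(\mu\|\tilde\pi)=\mathrm{KL}(\mu\|\pi)+n\mathbb E_\mu\omega+\log\mathbb E_\pi e^{-n\omega}.$$

The last term lies in $[-n\mathbb E_\pi\omega,0]$. Thus, whenever $\mu$ has finite divergence and the moments in Lemma 4.1,

$$|\mathrm{KL}(\mu\|\tilde\pi)-\mathrm{KL}(\mu\|\pi)|\le Cn\varepsilon^{2k-2}.\tag6$$

**Lemma 4.2.** *Let $q$ be log-concave with $\mathrm{KL}(q\|\pi)\le Cn\varepsilon^{2k-2}$. If $|\nabla F|\le|h|^j$ for an integer $j\ge0$, then*

$$|\mathbb E_qF-\mathbb E_\pi F|\le C_j\varepsilon^{j+k-1}.$$

*Proof.* Lemma 4.1 applies because $n\varepsilon^{2k-2}\le d$. By (5) and (6), both $q$ and $\pi$ are within $C\varepsilon^{k-1}$ of $\tilde\pi$ in $W_2$. Under an optimal coupling of $q$ and $\pi$, the two values of $F$ differ by at most $(|h|+|h'|)^j|h-h'|$. Now apply the Cauchy–Schwarz inequality. □

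For linear $F$ this bound is $\varepsilon^{k-1}$. The next lemma improves it to $\varepsilon^{2k-3}$. For a polynomial vector field $\phi$, put

$$\mathcal S\phi=\langle\nabla v,\phi\rangle-n^{-1}\operatorname{div}\phi.$$

Integration by parts gives $\mathbb E_\pi\mathcal S\phi=0$.

**Lemma 4.3.** *Let $q$ be as in Lemma 4.2. Suppose that*

$$|\mathbb E_q\mathcal S\phi|\le C\varepsilon^{2k-3}\tag7$$

*for every vector field $\phi$ that is a homogeneous polynomial in $h$ of degree at most $k-3$ and norm at most one. Then $|\mathbb E_qg-\mathbb E_\pi g|\le C\varepsilon^{2k-3}$ for every regular $g$.*

*Proof.* Let $e_j=\sup_{\|A\|\le1}|(\mathbb E_q-\mathbb E_\pi)A[h^j]|$, with $e_0=e_{-1}=0$. Lemma 4.2 gives $e_j\le C_j\varepsilon^{2k-3}$ for $j\ge k-1$.

Let $1\le j\le k-2$ and $\|A\|\le1$, and take $\phi=H^{-1}A[h^{j-1},\cdot]$. Let $\rho$ be the remainder in the Taylor expansion of $v$ at $\hat\xi$ to degree $k-1$. Then

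$$\mathcal S\phi=A[h^j]+\sum_{l=1}^{k-3}A'_l[h^{j+l}]-n^{-1}\operatorname{div}\phi+\langle\nabla\rho,\phi\rangle,\qquad\|A'_l\|\le C.$$

The divergence vanishes if $j=1$, and is otherwise a form of degree $j-2$ and norm at most $Cd$. The gradient of the last term is at most $C|h|^{k+j-3}$. By Lemma 4.2, its expectations under $q$ and $\pi$ differ by at most $C\varepsilon^{2k-3}$. Therefore

$$e_j\le C\Big(\varepsilon^2e_{j-2}+\sum_{l=1}^{k-3}e_{j+l}+\varepsilon^{2k-3}\Big).$$

Put $e^*=\max_{j\le k-2}e_j$. Downward induction from $j=k-2$ gives $e^*\le C(\varepsilon^2e^*+\varepsilon^{2k-3})$, and so $e^*\le C\varepsilon^{2k-3}$.

Finally, expand $g$ at $\hat\xi$ to degree $k-2$. The polynomial part is controlled by $e^*$. The remainder has gradient at most $M|h|^{k-2}$ and is controlled by Lemma 4.2. □

We now show that the VB posterior satisfies these hypotheses.

**Proposition 4.1.** *The minimum in (1) over $\mathscr Q_k$ is attained. Every minimizer $q$ has $\mathrm{KL}(q\|\pi)\le Cn\varepsilon^{2k-2}$ and satisfies (7). Its parameters satisfy*

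$$|\zeta-\hat\xi|+\|B^\top HB-I\|\le C\varepsilon.\tag8$$

*For $k=3$, the same holds for the Gaussian family.*

*Proof.* We drop the restriction (4) and minimize over all $\zeta$ and all invertible $B$. Step 2 shows that the minimizers satisfy (4), so the two problems have the same solutions.

Let $Y\sim\mu_p$. Since $\mathbb E\langle Y,\nabla p(Y)\rangle=\varepsilon^2$ and $\langle y,\nabla p(y)\rangle\ge|y|^2/2$, we have

$$\mathbb E|Y|^j\le C_j\varepsilon^j,\qquad\mathbb E\|\nabla^2p(Y)-I\|^2\le C\varepsilon^2,\qquad n\operatorname{Var}F(Y)\le2\mathbb E|\nabla F(Y)|^2.\tag9$$

Integration by parts gives $n\operatorname{Cov}(\nabla p(Y),Y)=I$. Applying (9) to one-dimensional projections of $\nabla p(y)-y$ and of $y$ then yields $\|n\operatorname{Cov}Y-I\|\le C\varepsilon$.

*Step 1: a competitor, and existence.* Take $\zeta=\hat\xi$ and $B=H^{-1/2}$. Let $p$ be the Taylor polynomial of $v(\zeta+By)$ of degree $k-1$, plus $K|y|^{2k-2}$. This is of the form (3), so $p\in\mathscr P$. In the Gaussian case omit the last term. The resulting measure $q_0$ satisfies

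$$|\nabla\log(dq_0/d\tilde\pi)|\le Cn(|h|^{k-1}+|h|^{2k-3}).$$

By (5), (6) and (9), $\mathrm{KL}(q_0\|\pi)\le Cn\varepsilon^{2k-2}$.

Along a minimizing sequence, Lemma 4.1 bounds the second moments. Since $\operatorname{Cov}Y\succeq I/(2n)$, the parameters $B$ and $\zeta$ stay bounded. Pass to a convergent subsequence of $(\zeta,B,p)$. The measures converge weakly, and KL is lower semicontinuous. The limit has finite divergence, so its matrix $B$ is invertible and it is a minimizer.

*Step 2: affine variations.* Let $q$ be a minimizer and $\phi$ an affine vector field. The image of $q$ under $\mathrm{id}+s\phi$ stays in the family for small $s$. Differentiating its divergence at $s=0$ gives

$$\mathbb E_q\mathcal S\phi=0.\tag{10}$$

In particular, $n\operatorname{Cov}_q(\nabla v,\xi)=I$. The field $\nabla v-Hh$ has Jacobian of norm at most $M|h|$. By (9) and Lemma 4.1,

$$\|nH\operatorname{Cov}_q\xi-I\|\le C\varepsilon\|B\|^2.$$

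As $\operatorname{Cov}_q\xi=B(\operatorname{Cov}Y)B^\top$, it follows that $\|BB^\top-H^{-1}\|\le C\varepsilon\|B\|^2$. For small $\varepsilon$ this forces $\|B\|^2\le2M$, and then $\|B^{-1}\|^2\le2M$ and $\|B^\top HB-I\|\le C\varepsilon$. Also $|\zeta-\hat\xi|\le\mathbb E_q|h|+\|B\|\mathbb E|Y|\le C\varepsilon$. This proves (4) and (8).

When $k=3$, (10) already implies (7), which completes the Gaussian case.

*Step 3: polynomial variations.* Put $\tilde v(y)=v(\zeta+By)$ and $R=\tilde v-p$. Write

$$[F,G]=n\operatorname{Cov}_{\mu_p}(F,G),\qquad[F]=[F,F]^{1/2}.$$

The derivative of the divergence along $p+s(p'-p)$ at $s=0$ is $-n[R,p'-p]$. Hence

$$[R,p'-p]\le0\qquad(p'\in\mathscr P).\tag{11}$$

Let $p_0$ be the polynomial (3) whose terms of degrees $3,\dots,k-1$ are the Taylor terms of $\tilde v$ at zero. These have norm at most $L_0-1$. Then

$$R=\tilde v(0)+\ell+(p_0-p)+R_0.$$

By (8), $\ell$ is a sum of forms of degrees one and two with norms at most $C\varepsilon$. The function $R_0$ is the Taylor remainder minus $K|y|^{2k-2}$, so $[R_0]\le C\varepsilon^{k-1}$ by (9). Define

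$$D=-[R,p_0-p]\ge0,\qquad\Gamma=D+\varepsilon^{k-1}[R].$$

We claim that every form $\psi=A[y^j]$ with $j\ge1$ and $\|A\|\le1$ satisfies

$$|[R,\psi]|\le C_j\Gamma.\tag{12}$$

For $j\ge k$, this follows from $[\psi]\le C_j\varepsilon^{j-1}$. For $3\le j\le k-1$, apply (11) with $p'=p_0\pm\psi$. For the two remaining degrees, note that integration by parts gives, for any polynomial field $\phi$,

$$\mathbb E_{\mu_p}\big(\langle\nabla\tilde v,\phi\rangle-n^{-1}\operatorname{div}\phi\big)=\mathbb E_{\mu_p}\langle\nabla R,\phi\rangle=\big[R,\langle\nabla p,\phi\rangle-n^{-1}\operatorname{div}\phi\big].\tag{13}$$

Take $\phi=A[y^{j-1},\cdot]$, first with $j=2$ and then with $j=1$. The left side vanishes by (10), and $\operatorname{div}\phi$ is constant. The function $\langle\nabla p,\phi\rangle$ equals $\psi$ plus forms of higher degree and bounded norm. This proves (12).

The decomposition of $R$ now gives

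$$[R]^2+D=[R,\ell]+[R,R_0]\le C\varepsilon\Gamma+C\varepsilon^{k-1}[R].$$

For small $\varepsilon$ we obtain $[R]^2+D/2\le C\varepsilon^{k-1}[R]$, and so $\Gamma\le C\varepsilon^{2k-2}$.

Finally, let $\phi$ be as in (7). The field $B^{-1}\phi(\zeta+By)$ has homogeneous parts of bounded norm. For this field the left side of (13) equals $\mathbb E_q\mathcal S\phi$. By (12), the right side is at most $C\varepsilon^{2k-2}$ in absolute value. □

**Theorem 1** *There are constants $C_0,C$ such that the following holds for $n\ge C_0d$. The family $\mathscr Q_k$ is admissible and has size at most $Cd^{2k-2}\log n$. For every $v\in\mathscr V_k$ a VB posterior $q^*$ exists, and every VB posterior satisfies*

$$\sqrt n\sup_{g\ \mathrm{regular}}|\mathbb E_{q^*}g-\mathbb E_{\pi_v}g|\le C\Delta_k,\qquad\operatorname{bias}(q^*,v)\le C\big(\Delta_k+(d/n)^{1/3}\big).$$

*For $k=3$ the same holds for the Gaussian family, whose size is at most $Cd^2\log n$.*

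*Proof.* Admissibility is immediate. The family has $N\le Cd^{2k-2}$ bounded real parameters, or $N\le Cd^2$ in the Gaussian case. Along a short segment in parameter space, (9) bounds the $L^1$ norm of the derivative of the density by $n^C$ times the maximum norm of the velocity. Hence $(n^C/\delta)^N\le\delta^{-CN\log n}$ classes of diameter $\delta$ suffice.

Existence and the first inequality follow from Proposition 4.1 and Lemma 4.3.

For the second inequality, let $\mu\propto e^{-nU}$ be either $\pi$ or $q^*$. For every unit vector $a$ and every regular $g$,

$$n\operatorname{Var}_\mu\langle a,\nabla U-Hh\rangle\le C\varepsilon^2,\qquad n\operatorname{Var}_\mu\big(g-\langle\nabla g(\hat\xi),h\rangle\big)\le C\varepsilon^2.\tag{14}$$

For $\pi$ this is Lemma 4.1. For $q^*$ it follows from (8) and (9), using $\nabla^2U-H=B^{-\top}(\nabla^2p-B^\top HB)B^{-1}$.

Put $Z=\sqrt nH^{1/2}(\xi-\mathbb E_\mu\xi)$. The negative gradient of its log-density is $Z'=\sqrt nH^{-1/2}\nabla U$. Both vectors are centered, so (14) gives $\mathbb E\langle a,Z'-Z\rangle^2\le C\varepsilon^2$.

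Let $\Pi$ be an orthogonal projection of rank at most $J$. The negative gradient of the log-density of $\Pi Z$ is $\mathbb E[\Pi Z'\mid\Pi Z]$. The Fisher information of $\Pi Z$ relative to the standard Gaussian is therefore at most $\mathbb E|\Pi(Z'-Z)|^2\le C\varepsilon^2$. By (5) and Pinsker's inequality, $\Pi Z$ is within $C\varepsilon$ of a standard Gaussian in total variation.

Take an event $E$ from Definition 2, and put $a_i=H^{-1/2}\nabla g_i(\hat\xi)$, so that $|a_i|\ge c$. By (14),

$$\sqrt n\,g_i=\sqrt n\,\mathbb E_\mu g_i+\langle a_i,Z\rangle+r_i,\qquad\mathbb Er_i^2\le C\varepsilon^2.$$

All the $|r_i|$ are at most $\varepsilon^{2/3}$, except with probability $C\varepsilon^{2/3}$. Project onto the span of the $a_i$. For $G\sim N(0,I)$, each $\langle a_i,G\rangle$ has bounded density, so

$$\mu(E)=\mathbb P\big(\sqrt n\,\mathbb E_\mu g_i+\langle a_i,G\rangle\le0,\ i\le J\big)+O(\varepsilon^{2/3}).$$

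By the first inequality of the theorem, the Gaussian probabilities for $\mu=\pi$ and $\mu=q^*$ differ by at most $C\Delta_k$. □

The bound is uniform over designs and needs no topology on $\mathscr X$. Suppose that each $f(x,\cdot)$ is regular and that each constraint event is as in Definition 2. Let $e$ be the bias bound in Theorem 1, and let $V(\beta)$ and $V_{VB}(\beta)$ be the values of (TP) and (VTP). Every design feasible for (VTP) then has posterior level at least $\beta-e$, and

$$V(\beta-e)-C\Delta_k/\sqrt n\le V_{VB}(\beta)\le V(\beta+e)+C\Delta_k/\sqrt n.$$

### 4.3 Theoretical Results: The Lower Bound

In this subsection constants depend only on $k$ unless stated otherwise, and $d$ is sufficiently large. Choose an integer $2\le m\le d^{0.3}$. For a small absolute constant $c_1$, put

$$d_1=\lfloor c_1d/m^2\rfloor,\qquad d_2=d-1-d_1,\qquad u=\xi/\varepsilon=(t,y,w)\in\mathbb R\times\mathbb R^{d_1}\times\mathbb R^{d_2}.$$

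We express measures in the coordinate $u$ when convenient.

Let $T$ be a $d_2\times d_1^m$ matrix with independent $N(0,1/d_2)$ entries. Let $\mathscr E$ be the event that, for all unit vectors,

$$|T(\theta_1\otimes\cdots\otimes\theta_m)|\le2,\qquad|T\theta^{\otimes m}|\ge1/2.$$

On $\mathscr E$, define the unit vector field $\sigma_T(y)=Ty^{\otimes m}/|Ty^{\otimes m}|$ for $y\ne0$.

**Lemma 4.4.** *We have $\mathbb P(\mathscr E)\ge1-e^{-cd}$. On $\mathscr E$, $\|\nabla^j\sigma_T(y)\|\le C(m/|y|)^j$ for $j\le k$.*

*Proof.* For fixed unit vectors, $|T(\theta_1\otimes\cdots\otimes\theta_m)|\in[3/4,5/4]$ except with probability $2e^{-cd}$. Take a $1/(8m)$-net of the sphere in each factor. There are at most $(17m)^{md_1}\le e^{3c_1d}$ tuples, so a union bound applies if $c_1$ is small.

The norm of $T$ as an $m$-linear map then satisfies $\|T\|\le5/4+\|T\|/8$, so $\|T\|\le2$. It follows that $|T\theta^{\otimes m}|\ge3/4-2/8=1/2$.

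At $|y|=1$, the $j$th derivative of $Ty^{\otimes m}$ has norm at most $2m^j$. The derivatives of $x\mapsto x/|x|$ are bounded on $|x|\ge1/2$, independently of the dimension. The chain rule and homogeneity finish the proof. □

Fix smooth compactly supported functions $\chi_0,\chi_1,\chi_2$ on $\mathbb R$ such that:

- $\chi_0(t)=\sqrt{2+t}$ on $[-1,1]$;
- $\chi_1=1$ on $[1/4,9]$, and $\chi_1$ vanishes near zero;
- $\chi_2=1$ on $[0,100]$.

For a small constant $c_2$, define

$$\alpha(u)=\chi_0(t)\,\chi_1(d|y|^2/d_1)\,\chi_2(|w|^2),\qquad\tau=c_2m^{-2k}\varepsilon^{k-2},\qquad s=\tau^2/2.$$

Let

$$\mathscr Z=\{z=(z_t,z_y,z_w):\ |z|\le3/2,\ |z_t|\le1/4,\ |z_y|^2\le2d_1/d\}.$$

For $z\in\mathscr Z$ and $\sigma$ in the convex hull of $\{\sigma_T:T\in\mathscr E\}$, put

$$W_{z,\sigma}(u)=\tfrac12|u-z|^2+s\,\alpha(u)^2+\tau\alpha(u)\langle w-z_w,\sigma(y)\rangle.\tag{15}$$

This function is affine in $\sigma$. The potential $v_{z,\sigma}(\xi)=\varepsilon^2W_{z,\sigma}(\xi/\varepsilon)$ has posterior $\pi_{z,\sigma}\propto e^{-dW_{z,\sigma}}$. We also write

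$$\gamma_z=N(z,I/d),\qquad\gamma'_z=N(z-se_1,I/d),$$

where $e_1$ is now the first coordinate vector. These two Gaussians are separated by

$$b:=s\sqrt d=\tfrac12c_2^2m^{-4k}\Delta_k\tag{16}$$

standard deviations. The next lemma shows that the marginal of $t$ is unshifted when $\sigma=\sigma_T$, and shifted when $\sigma$ is small in the norm $\|\sigma\|_z=(\mathbb E_{\gamma_z}|\sigma(y)|^2)^{1/2}$.

**Lemma 4.5.** *For $z$ and $\sigma$ as above:*

1. *$v_{z,\sigma}\in\mathscr V_k$, and $I/2\preceq\nabla^2v_{z,\sigma}\preceq3I/2$.*
2. *For $T\in\mathscr E$, the law of $t$ under $\pi_{z,\sigma_T}$ is within $e^{-d}$ of $N(z_t,1/d)$ in total variation.*
3. *$\mathrm{KL}(\gamma'_z\|\pi_{z,\sigma})\le Cd^2(\|\sigma\|_z+e^{-cd_1})$.*

*Proof.*

1. On the support of $\alpha$ we have $|y|\ge c/m$ and $|w|\le C$. Also $\|\nabla^j\alpha\|\le Cm^j$. By Lemma 4.4, the functions $\tau\alpha\sigma$ and $W_{z,\sigma}-|u-z|^2/2$ have derivatives of orders $0,\dots,k$ bounded by $C\tau m^{2k}$. Choose $c_2$ so that this is at most $\varepsilon^{k-2}/2$ and $s\le1/4$. Passing from $W$ to $v$ multiplies the $j$th derivative by $\varepsilon^{2-j}$, which gives the derivative bounds. The minimizer of $W$ is within $1/2$ of $z$, so $|\hat\xi|\le2$.

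2. Since $|\sigma_T|=1$,
$$2W_{z,\sigma_T}=(t-z_t)^2+|y-z_y|^2+|w-z_w+\tau\alpha\sigma_T|^2.\tag{17}$$
Fix $(t,y)$ and integrate $\exp(-\frac d2|w-z_w+\tau\alpha\sigma_T|^2)$ over $w$. With $\chi_2$ replaced by one, the integral is exactly $(2\pi/d)^{d_2/2}$. The two integrands differ only where $|w|>10$. Both shifts of $w$ have norm at most two, so there both integrands are at most $e^{-0.32d|w|^2}\le e^{-7d}e^{-d|w|^2/4}$. The relative error is thus at most $2^{d/2}e^{-7d}$, uniformly in $(t,y)$.

3. We have $\pi_{z,\sigma}\propto e^{-\Psi}\gamma'_z$, where
$$\Psi=d\big(s(\alpha^2-2-t)+\tau\alpha\langle w-z_w,\sigma\rangle\big).$$
The first term vanishes when $|t|\le1$, $|w|\le10$ and $d|y|^2/d_1\in[1/4,9]$. These conditions hold with $\gamma'_z$-probability at least $1-e^{-cd_1}$. This follows from Gaussian and chi-squared tail bounds, together with Anderson's inequality for the lower bound on $|y|$. Elsewhere the first term is at most $Cd(1+|t|)$ in absolute value. The second is at most $Cd|\sigma|$ everywhere. Hence
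$$\|\Psi\|_{L^2(\gamma'_z)}\le Cd(\|\sigma\|_z+e^{-cd_1}).$$
By part 1, $|\nabla\Psi|\le d$ and $\|\nabla^2\Psi\|\le d$. The logarithmic Sobolev inequality for $\pi_{z,\sigma}$, followed by Gaussian integration by parts, gives
$$\begin{aligned}\mathrm{KL}(\gamma'_z\|\pi_{z,\sigma})&\le\frac1d\mathbb E_{\gamma'_z}|\nabla\Psi|^2\\&=\frac1d\mathbb E_{\gamma'_z}\Big[\Psi\big(d\langle u-z+se_1,\nabla\Psi\rangle-\operatorname{tr}\nabla^2\Psi\big)\Big]\le2d\,\|\Psi\|_{L^2(\gamma'_z)}.\qquad\square\end{aligned}$$

We now show that any set of fields $\sigma_T$ that is not too rare has a small average. Let $\theta,\theta'$ be independent copies of $y/|y|$ under $\gamma_z$, and put $\lambda(z)=(\mathbb E\langle\theta,\theta'\rangle^{2m})^{1/2}$.

**Lemma 4.6.** *If $\mathscr C\subset\mathscr E$ has outer probability at least $e^{-\Lambda}$, where $\Lambda\ge1$, then some finite convex combination $\sigma$ of $\{\sigma_T:T\in\mathscr C\}$ satisfies $\|\sigma\|_z^2\le\Lambda\lambda(z)$. Moreover,*

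$$\lambda(0)^2\le(2m/d_1)^m,\qquad\lambda(z)^2\le(35/36)^m+e^{-cd_1}\quad(z\in\mathscr Z).\tag{18}$$

*Proof.* Let $\bar\sigma$ be the element of least norm in the closed convex hull of $\{\sigma_T:T\in\mathscr C\}$ in $L^2$. Then $\mathbb E\langle\bar\sigma(\theta),\sigma_T(\theta)\rangle\ge\|\bar\sigma\|_z^2$ for all $T\in\mathscr C$.

Let $\operatorname{proj}$ be the projection onto the unit ball. For every matrix $T$, define

$$F(T)=\mathbb E_\theta\big\langle\bar\sigma(\theta),\operatorname{proj}(2T\theta^{\otimes m})\big\rangle.$$

On $\mathscr E$ the projection equals $\sigma_T(\theta)$, so $F\ge\|\bar\sigma\|_z^2$ on $\mathscr C$. The function $F$ is odd and hence has mean zero.

The matrix $\mathbb E[\theta^{\otimes m}(\theta^{\otimes m})^\top]$ has Frobenius norm $\lambda(z)$, which bounds its operator norm. Since $\operatorname{proj}$ is 1-Lipschitz,

$$|F(T)-F(T')|\le2\|\bar\sigma\|_z\sqrt{\lambda(z)}\,\|T-T'\|_{\mathrm F}.$$

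Gaussian concentration gives $e^{-\Lambda}\le\exp\big(-d_2\|\bar\sigma\|_z^2/(8\lambda(z))\big)$. Thus $\|\bar\sigma\|_z^2\le8\Lambda\lambda(z)/d_2<\Lambda\lambda(z)$, and a finite convex combination close to $\bar\sigma$ has the required norm.

For $z=0$ the direction $\theta$ is uniform, and $\lambda(0)^2=\prod_{i=0}^{m-1}(2i+1)/(d_1+2i)$. For $z\in\mathscr Z$, condition on $\theta'$. Except with probability $e^{-cd_1}$, we have $|y|^2\le9d_1/d$, and the component of $y$ orthogonal to $\theta'$ has squared norm at least $d_1/(4d)$. The latter again uses Anderson's inequality. On this event, $\langle\theta,\theta'\rangle^2\le35/36$. □

Combining the last two lemmas identifies the VB posterior for an arbitrary admissible family.

**Proposition 4.2.** *Let $\mathscr Q$ be admissible and of size at most $S$. Let $z\in\mathscr Z$ and $\delta\in(0,1/2]$. With probability at least $1-\delta-e^{-cd}$, we have $T\in\mathscr E$ and every $\delta$-minimizer $q$ for $\pi_{z,\sigma_T}$ satisfies*

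$$\mathrm{TV}(q,\gamma'_z)^2\le Cd^2\Big(\delta+\sqrt{S\log(1/\delta)\lambda(z)}+e^{-cd_1}\Big).\tag{19}$$

*Proof.* By (15),

$$\mathrm{KL}(q\|\pi_{z,\sigma})=I(q)+L_q(\sigma)+\text{a term independent of }q,$$

where

$$I(q)=\mathrm{KL}(q\|\gamma_z)+ds\,\mathbb E_q\alpha^2,\qquad L_q(\sigma)=d\tau\,\mathbb E_q\big[\alpha\langle w-z_w,\sigma\rangle\big].$$

The functional $L_q$ is linear, and $|L_q(\sigma)-L_{q'}(\sigma)|\le Cd\,\mathrm{TV}(q,q')$. Admissibility gives $\gamma'_z\in\mathscr Q$.

Partition $\mathscr Q$ into at most $\delta^{-S}$ classes $\mathscr Q^{(i)}$ of diameter at most $\delta$. Let

$$\mathscr C_i=\Big\{T\in\mathscr E:\ \inf_{q\in\mathscr Q^{(i)}}\mathrm{KL}(q\|\pi_{z,\sigma_T})\le\mathrm{KL}(\gamma'_z\|\pi_{z,\sigma_T})+\delta\Big\}.$$

The infimum is upper semicontinuous in $(z,T)$, so these sets are jointly Borel in $(z,T)$. Call $i$ *heavy* if $\mathbb P(\mathscr C_i)\ge\delta^{S+1}$. The other sets $\mathscr C_i$ have total probability at most $\delta$. For $T\in\mathscr E$ outside their union, every $\delta$-minimizer lies in a heavy class.

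Fix a heavy $i$, and choose $q_i\in\mathscr Q^{(i)}$ with $I(q_i)\le\inf_{\mathscr Q^{(i)}}I+\delta$. For every $T\in\mathscr C_i$,

$$I(q_i)+L_{q_i}(\sigma_T)\le I(\gamma'_z)+L_{\gamma'_z}(\sigma_T)+Cd\delta.$$

This inequality is preserved by convex combinations. Apply Lemma 4.6 to $\mathscr C_i$ with $\Lambda=(S+1)\log(1/\delta)$. The resulting $\sigma$ satisfies

$$\mathrm{KL}(q_i\|\pi_{z,\sigma})\le\mathrm{KL}(\gamma'_z\|\pi_{z,\sigma})+Cd\delta.$$

By Lemma 4.5, both divergences are bounded by the right side of (19). Pinsker's inequality and the triangle inequality through $\pi_{z,\sigma}$ give (19) for $q_i$, and hence for its whole class. □

Our first consequence is a frequentist statement about the problem in Section 2.2.

**Theorem 2** *Let $n\ge d\ge d_0(k)$. Let $\mathscr Q$ be admissible and of size at most $S$, where $d\le S\le\exp(d^{1/4})$. There are a smooth map $\mathscr G$ with $\|\nabla\mathscr G-I\|\le1/2$ and a number*

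$$b\ge c\,\Delta_k/(\log S)^{4k}$$

*such that, under $\xi_0=0$, the following hold with probability at least $1-1/d$. Here $\bar X$ is the sample mean.*

1. *The posterior is $\pi_v$ for some $v\in\mathscr V_k$. Its first marginal is within $e^{-d}$ of $N(\bar X_1,1/n)$ in total variation.*
2. *Every $d^{-6}$-minimizer in (1) is within $1/d$ of $N(\bar X-be_1/\sqrt n,\ I/n)$ in total variation.*

*Consequently, for fixed $\beta$ and $d\to\infty$, the solution of (TP-C) satisfies the true constraint with probability $\beta+o(1)$. Its VB counterpart does so with probability $\Phi(\Phi^{-1}(\beta)-b)+o(1)$.*

*Proof.* Take $\delta=d^{-6}$ and $m=\lceil C\log S\rceil$. Then $m\le d^{0.3}$ and $d_1\ge c\sqrt d$. By (18), a large enough $C$ gives $\lambda(z)\le S^{-14}$ on $\mathscr Z$. The right side of (19) is then at most $Cd^{-4}$, and (16) gives the bound on $b$.

For $T\in\mathscr E$, define

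$$\mathscr G_T(\xi)=\xi+\varepsilon\,\big(0,\,0,\,\tau\alpha(u)\sigma_T(y)\big),\qquad u=(t,y,w)=\xi/\varepsilon.$$

The proof of Lemma 4.5 gives $\|\nabla\mathscr G_T-I\|\le1/2$, so $\mathscr G_T$ is a diffeomorphism. Since $\mathscr G_T(0)=0$, the vector $z=\bar X/\varepsilon$ has law $N(0,I/d)$ whatever $T$ is. It lies in $\mathscr Z$ with probability at least $1-e^{-cd_1}$. By (17), the posterior is then $\pi_{z,\sigma_T}$.

By Proposition 4.2 and Fubini's theorem, there is a single $T\in\mathscr E$ for which $z\in\mathscr Z$ and (19) hold with probability at least $1-1/d$ over $z$. Together with Lemma 4.5, this proves both claims.

On this event, the Bayesian design satisfies $\sqrt n\,x=\sqrt n\bar X_1+\Phi^{-1}(\beta)+o(1)$. The VB design satisfies the same formula with $b$ subtracted. The true constraint is $x\ge0$, and $\sqrt n\bar X_1$ is standard normal. □

In particular, suppose that $S$ is polynomial in $n$ and $n^{(2k-4)/(2k-3)}(\log n)^9\le d\le n$. Then $b\to\infty$, and the VB design is infeasible with probability tending to one.

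For the worst case over posteriors we may take $z=0$. This allows a constant $m$ and removes the logarithms.

**Theorem 3** *Fix $a\ge1$. There are $c,d_0>0$, depending only on $a$ and $k$, such that the following hold for $d\ge d_0$, $d\le n\le d^a$ and $S\le d^a$.*

1. *For every admissible family of size at most $S$, there is $v\in\mathscr V_k$ such that every $d^{-2ak-4}$-minimizer $q$ has $\operatorname{bias}(q,v)\ge c\min(1,\Delta_k)$.*
2. *For every $S$-bit convex rule, there is $v\in\mathscr V_k$ at which its output $q$ has $\operatorname{bias}(q,v)\ge c\min(1,\Delta_k)$.*

*In both cases $I/2\preceq\nabla^2v\preceq3I/2$, and the error occurs on the half-space $\{\xi_1\le0\}$.*

*Proof.* Take $z=0$ and $\delta=d^{-2ak-4}$. By (18), a constant $m=m(a,k)$ gives $S\log(1/\delta)\lambda(0)\le\delta^2$ for large $d$. By (16), $b\ge c\Delta_k\ge cd^{-ak}$. Both $d\sqrt\delta=d^{-ak-1}$ and $e^{-d}$ are therefore negligible compared with

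$$\Phi(b)-\tfrac12\ge c\min(1,\Delta_k).$$

For part 1, choose $T$ as in Proposition 4.2 and take $v=v_{0,\sigma_T}$. The posterior probability of $\{t\le0\}$ is $1/2+O(e^{-d})$. By (19), every $\delta$-minimizer assigns it probability $\Phi(b)+O(d\sqrt\delta)$.

For part 2, there is a cell of the rule for which the set of $T\in\mathscr E$ with $v_{0,\sigma_T}$ in that cell has outer probability at least $2^{-S-1}$. Lemma 4.6 gives a convex combination $\sigma$ of these fields with $\|\sigma\|_0\le\delta$. Since (15) is affine in $\sigma$, the potential $v_{0,\sigma}$ lies in the same cell.

By Lemma 4.5 and Pinsker's inequality, $\pi_{0,\sigma}(t\le0)=\Phi(b)+O(d\sqrt\delta)$, whereas $\pi_{0,\sigma_T}(t\le0)=1/2+O(e^{-d})$. The rule has the same output for both posteriors, so it errs on one of them by at least half the difference. □

For fixed $\beta$ and large $d$, the proof of part 1 also shows that the value of (TP-C) exceeds its VB counterpart by at least $c(d/n)^{k-3/2}$. When $d$ is proportional to $n$, the worst-case gap between the two optimal values therefore stays bounded away from zero.

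We can now state the threshold. Call a sequence of families *calibrated* if, for all large $n$, a VB posterior exists for every $v\in\mathscr V_k$, and the supremum of $\operatorname{bias}(q^*,v)$ over $v$ and over VB posteriors tends to zero.

**Corollary 1** *Let $d=d_n\le n$, and fix $a\ge2k-1$. There is a calibrated sequence of families that are admissible and of size at most $n^a$ for all large $n$ if and only if*

$$d=o\big(n^{(2k-4)/(2k-3)}\big).$$

*In that case $\mathscr Q_k$ is calibrated, and for $k=3$ so is the Gaussian family.*

*Proof.* The condition is equivalent to $\Delta_k\to0$, and it implies $d/n\to0$. Theorem 1 gives sufficiency. If the condition fails, then $\Delta_k\ge c$ along a subsequence. On that subsequence $d\ge cn^{2/3}$, so eventually $n\le d^2$ and $n^a\le d^{2a}$. Theorem 3 then bounds the bias away from zero. □

Monte Carlo has no such threshold for these problems. The posteriors in Theorems 2 and 3 have condition number at most three and can be sampled with polynomially many gradient evaluations (Dalalyan 2017). A number of independent draws that does not depend on $d$ estimates the probability of the half-space to any fixed accuracy. Above the threshold, randomization thus achieves an accuracy that no convex rule with polynomially many bits can guarantee.
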